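# Computing the maximum likelihood estimator of ODE's via the symmetries of the flow

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-step estimators avoid the local optima of the likelihood of an ordinary differential equation (ODE), but they need observations that are dense in time. We remove this requirement for fully observed autonomous systems that are linear in their parameters. Each experiment starts from a known state and is measured once, with Gaussian noise, after an arbitrary time $\Delta$. The design contains pairs of nearby starting points. Since a vector field commutes with its flow, an estimate of the flow confines the parameter to a subspace whose dimension $k$ counts the approximate symmetries of the flow. Let $N$ bound the dimensions, sensitivities and condition numbers of the problem. From $n\ge N^{O(1)}$ experiments, the global maximum likelihood estimator is then computed with high probability in $nN^{O(k)}$ operations and solver calls. For any fixed $\Delta$, with bounded trajectories and Lipschitz constants, we prove that $k=1$ and that $N$ is polynomial in the dimension in two cases: Lotka-Volterra systems under explicit nondegeneracy conditions, and small Gaussian perturbations of arbitrary polynomial fields of fixed degree vanishing at the origin. Under standard hardness hypotheses, the exponent must grow linearly in $k$, and the paired design cannot in general be replaced by independent starting points.

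## 1. Introduction

Many models of population dynamics and chemical kinetics have the form

$$\dot x(t)=f(x(t))\,\theta,\qquad x(t)\in\mathbb R^d,\quad\theta\in\Theta\subset\mathbb R^p,\tag{1.1}$$

where the columns of the $d\times p$ matrix $f$ are known vector fields. The right-hand side is linear in $\theta$, but the solution is not. The likelihood of noisy measurements can therefore have many local maxima. Branch-and-bound methods [11] locate the Maximum Likelihood estimator (MLE), with no guarantee better than exponential in $p$. For Markov and quantum dynamics, recovering a generator from the evolution over a fixed time is NP-hard [8].

Two-step methods, which go back to Varah [20], smooth the observed trajectory and regress its derivative on $f$. Brunel [5] showed that this gives a root-$n$ estimator when the criterion has a weight vanishing at the boundary. Kernel, integral and high-dimensional versions followed [12, 10, 7], and one Newton step from such an estimator is asymptotically efficient [9]. These results require a time grid fine enough to reconstruct the trajectory. The restriction matters: in the Lotka-Volterra simulations of [5] with 20 observation times, a coefficient equal to 2 is estimated on average at 0.99. Generalized smoothing [16] uses the equation between observation times, at the price of a nonconvex criterion. Koopman methods [15] take an operator logarithm, which requires a Nyquist-type bound on the sampling interval [21].

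We ask whether the MLE can be computed quickly when time cannot be sampled finely. Our first step estimates the map $\Phi$ that sends the initial state to the state at time $\Delta$. For every $\Delta$, the true parameter satisfies

$$f(\Phi(x))\,\theta=D\Phi(x)f(x)\,\theta.\tag{1.2}$$

This equation is linear in $\theta$ and contains no time derivative. The identity is classical. In dimension one it is Julia's equation, which Alfaro Vigo *et al.* [1] use to recover a vector field from data. Hansen and Scheinkman [13] derive moment conditions from the commutation of a Markov generator with its semigroup. Li, Zou and Hsieh [14] recover quantum Hamiltonians, up to scale, as null vectors of conservation equations.

Our contribution is to determine from (1.2) the cost of maximum likelihood. We assume known initial conditions, arranged in nearby pairs, and full observation of the state. The search over $p$ parameters then reduces to a search in dimension $k$, the number of independent approximate solutions of (1.2). The cost is $N^{O(k)}$ per observation, where $N$ bounds the size and the conditioning of the problem (Theorem 2.1).

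We then verify the conditioning assumptions, with $k=1$, for polynomial fields that vanish at the origin, have bounded trajectories and have Lipschitz constant $L$ (Theorem 3.1). We do so for Lotka-Volterra systems with growth rates bounded away from zero and an explicit connectivity property. We also do so for arbitrary fields of fixed degree in dimension $d\ge16$ after a small random perturbation, in the sense of smoothed analysis [19]. The cost is polynomial in $d$ for every fixed $L$ and $\Delta$. If the experiments may start within $e^{-L\Delta}$ of the origin, it is polynomial in $e^{L\Delta}$ as well. We know of no earlier polynomial bound for the global MLE of nonlinear systems of growing dimension that allows an arbitrary fixed sampling interval.

In the next section we define the procedure and prove its global convergence. Section 3 treats polynomial systems. Section 4 shows, under hardness hypotheses, that neither the restriction on symmetries nor the restriction on the design can be dropped.

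## 2. Two-step estimator based on the flow

### 2.1. Statistical model

The function $f$ is smooth, and $\Theta\subset\mathbb R^p$ and $\mathcal X\subset\mathbb R^d$ are compact and convex. Let $\Phi_\theta(x)$ be the solution of (1.1) at time $\Delta$ started from $x$. The true parameter is $\theta^*\in\Theta$, and we write $F=f\theta^*$ and $\Phi=\Phi_{\theta^*}$. We observe

$$y_i=\Phi(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$

where the $x_i\in\mathcal X$ are known and the $\epsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2I_d)$. The MLE $\hat\theta_n$ minimizes over $\Theta$ the criterion

$$\ell_n(\theta)=\frac1{2n}\sum_{i=1}^n|y_i-\Phi_\theta(x_i)|^2.$$

Here $|\cdot|$ is the Euclidean norm, or the associated operator norm. We put $\|g\|_n^2=n^{-1}\sum_i|g(x_i)|^2$. The size of the problem is a known number $N\ge2$ with the following properties.

**(A)** The numbers $d$, $p$, $\sigma$ and $\sup_\Theta|\theta|$ are at most $N$. The map $(x,\theta)\mapsto\Phi_\theta(x)$ is defined on $\mathcal X\times\Theta$, where its derivatives of orders one to three have norm at most $N$. Moreover $|f|\le N$ on $\mathcal X$, and $f$ is $N$-Lipschitz on the unit ball around each point of $\Phi(\mathcal X)$.

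**(I)** For $\theta$ in $\Theta$, and for $\theta$ in some neighborhood of $\theta^*$, we have $\|\Phi_\theta-\Phi\|_n\ge|\theta-\theta^*|/N$.

Condition (I) is quantitative identifiability. It makes the MLE accurate, but it does not by itself make the MLE easy to find (Proposition 4.1).

An *operation* is a real arithmetic operation, an evaluation of $f$, a projection $\Pi_\Theta$ onto $\Theta$, or a solver call returning $\Phi_\theta(x)$ and its $\theta$-derivative. We also use one symmetric eigendecomposition of size $p$.

### 2.2. Principle

Let $[F,G]=DG\,F-DF\,G$ be the Lie bracket, and define

$$K(x)=f(\Phi(x))-D\Phi(x)f(x).$$

**Proposition 2.1.** *For $g\in\mathbb R^p$, the vector $K(x)g$ is the derivative at $s=0$ of the time-$\Delta$ flow of $F+s[F,fg]$, started from $x$. In particular $K(x)\theta^*=0$.*

*Proof.* Let $\Phi^t$ be the flow of $F$, and put $U_tG=(D\Phi^t)^{-1}\,G\circ\Phi^t$. Differentiation gives $\frac d{dt}U_tG=U_t[F,G]$. Hence, for $G=fg$,

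$$Kg=D\Phi\,(U_\Delta G-G)=D\Phi\int_0^\Delta U_t[F,G]\,dt.\tag{2.2}$$

By variation of constants, $D\Phi\int_0^\Delta U_tH\,dt$ is the derivative of the flow in the direction of a field $H$. Finally, $[F,F]=0$. □

Fix base points $z_1,\dots,z_m\in\mathcal X$, with $m\le N$, and let

$$S=\frac1m\sum_{a=1}^mK(z_a)^\top K(z_a).$$

For $1\le k\le p$, our last assumption is the following.

**(S$_k$)** At most $k$ eigenvalues of $S$ are smaller than $N^{-2}$.

**Remark 2.1 (A local condition).** By Proposition 2.1, $S/\sigma^2$ is the Fisher information per observation, at $g=0$, of the auxiliary model $\dot x=F+[F,fg]$ observed from the base points. Thus (S$_k$) concerns only infinitesimal perturbations of the true system. Every field of the model that commutes with $F$ lies in the kernel of $S$. For a linear system with all matrix entries unknown this forces $k\ge d$. Section 3 shows how nonlinear terms bring $k$ down to one.

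In the *paired design* with step $h$, the $n$ experiments are divided equally among the points $z_a$ and $z_a+he_j$, for $a\le m$ and $j\le d$. Here $(e_j)$ is the canonical basis, and these points are assumed to lie in $\mathcal X$. The procedure is as follows.

1. Estimate $\Phi(z_a)$ by the sample mean $\hat\Phi_a$, and $D\Phi(z_a)$ by the matrix $\hat D_a$ of difference quotients of sample means.
2. Let $\hat E$ be the span of $k$ orthonormal eigenvectors associated with the smallest eigenvalues of the quadratic form
$$R_n(\theta)=\frac1m\sum_{a=1}^m\big|f(\hat\Phi_a)\theta-\hat D_af(z_a)\theta\big|^2.$$
3. In this basis of $\hat E$, take a grid of mesh $N^{-16}$ on $[-N,N]^k$. Project it onto $\Theta$, and let $\theta^{(0)}$ be a projected point with the smallest value of $\ell_n$.
4. Iterate $\theta^{(t+1)}=\Pi_\Theta\big(\theta^{(t)}-\nabla\ell_n(\theta^{(t)})/(2N^2)\big)$.

Steps 1 and 2 form the two-step estimator and do not solve the ODE. When $k=1$, step 3 searches only for the speed of the system.

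### 2.3. Global convergence

In this subsection $C$ denotes a sufficiently large absolute constant.

**Proposition 2.2.** *Assume (A) and (S$_k$). If $|\hat\Phi_a-\Phi(z_a)|\le\eta$ and $|\hat D_a-D\Phi(z_a)|\le\eta$ for all $a$, with $\eta\le1/(4N^2)$, then $\operatorname{dist}(\theta^*,\hat E)\le4N^3\eta$.*

*Proof.* We may suppose $k<p$. Stack the matrices $m^{-1/2}K(z_a)$ into $\mathbf K$, and their estimates into $\hat{\mathbf K}$. Then $|\hat{\mathbf K}-\mathbf K|\le2N\eta$. By Weyl's inequality, $|\hat{\mathbf K}g|\ge|g|/(2N)$ for $g\perp\hat E$. Since $\mathbf K\theta^*=0$,

$$\operatorname{dist}(\theta^*,\hat E)/(2N)\le|\hat{\mathbf K}\theta^*|\le2N^2\eta.\qquad\square$$

**Proposition 2.3.** *Assume (A) and (I), and let $0<\delta<1$ and $n\ge N^C\log(2/\delta)$. With probability at least $1-\delta$, the following statements hold.*

**(i)** *The MLE is unique, and $|\hat\theta_n-\theta^*|\le N^C\sqrt{\log(2/\delta)/n}$.*

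**(ii)** *Let $\theta^{(0)}$ minimize $\ell_n$ over any finite subset of $\Theta$ that has a point within $N^{-14}$ of $\theta^*$. Then the iterates of step 4 satisfy $|\theta^{(t)}-\hat\theta_n|\le(1-1/(4N^4))^t$.*

*Proof.* Write

$$\ell_n(\theta)-\ell_n(\theta^*)=\tfrac12\|\Phi_\theta-\Phi\|_n^2-W(\theta),\qquad W(\theta)=\frac1n\sum_i\langle\epsilon_i,\Phi_\theta(x_i)-\Phi(x_i)\rangle.$$

Put $\rho=1/(16N^4)$ and $\nu=\rho^2/(96N^2)$. At each $\theta$, the entries of $W$, $\nabla W$ and $\nabla^2W$ are centered Gaussian variables of variance at most $N^{O(1)}/n$. They are $N^{O(1)}$-Lipschitz in $\theta$ on the event $n^{-1}\sum_i|\epsilon_i|^2\le4\sigma^2d$, which fails with probability at most $e^{-n/2}$. A union bound over a net of $N^{O(p)}$ points shows that, with probability at least $1-\delta$,

$$\sup_\Theta|W|\le\nu,\qquad\sup_\Theta|\nabla^2W|\le\nu,\qquad|\nabla W(\theta^*)|\le N^{O(1)}\sqrt{\log(2/\delta)/n}.$$

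We work on this event.

Letting $\theta\to\theta^*$ in (I) gives $\|D_\theta\Phi_{\theta^*}u\|_n\ge|u|/N$ for all $u$. For $|u|=1$ and $\theta\in\Theta$ with $|\theta-\theta^*|\le\rho$, it follows that

$$2N^2\ge u^\top\nabla^2\ell_n(\theta)u\ge(1/N-N\rho)^2-N^2\rho-\nu\ge1/(2N^2).\tag{2.3}$$

By (I), any $\theta\in\Theta$ with $\ell_n(\theta)\le\ell_n(\theta^*)+2\nu$ satisfies $|\theta-\theta^*|\le N\sqrt{6\nu}=\rho/4$. This applies to every global minimizer. Hence (2.3) gives uniqueness and $|\hat\theta_n-\theta^*|\le2N^2|\nabla W(\theta^*)|$, which proves (i).

Since $N^{-14}\le\sqrt\nu/N$, the point $\theta^{(0)}$ also satisfies $\ell_n(\theta^{(0)})\le\ell_n(\theta^*)+2\nu$. It is therefore within $\rho/2$ of $\hat\theta_n$. On the part of $\Theta$ within $\rho/2$ of $\hat\theta_n$, the iteration fixes $\hat\theta_n$ and, by (2.3), contracts by the factor $1-1/(4N^4)$. □

**Theorem 2.1 (Cost of the global MLE).** *Use the paired design with $h=N^{-22}$, and assume (A), (I) and (S$_k$). Let $\delta,\varepsilon\in(0,1)$ and $n\ge N^C\log(2/\delta)$. With probability at least $1-\delta$, the MLE is unique, satisfies $|\hat\theta_n-\theta^*|\le N^C\sqrt{\log(2/\delta)/n}$, and is returned by the procedure within distance $\varepsilon$ after at most*

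$$n\big(N^{Ck}+N^C\log(1/\varepsilon)\big)$$

*operations.*

*Proof.* The bias of $\hat D_a$ is at most $\sqrt d\,Nh/2\le N^{-20}/2$. Each sample mean averages at least $n/(2N^2)$ observations. By Gaussian tail bounds, the hypothesis of Proposition 2.2 holds with $\eta=N^{-20}$, except with probability $\delta/2$.

The projection of $\theta^*$ onto $\hat E$ has norm at most $N$. So some grid point lies within $4N^{-17}+N^{-15}\le N^{-14}$ of $\theta^*$, and projecting it onto $\Theta$ does not increase this distance. The grid has $N^{O(k)}$ points. We conclude by Proposition 2.3, applied with $\delta/2$. □

For a fixed model with $\theta^*$ interior to $\Theta$, this is the MLE of a regular Gaussian regression. It is therefore asymptotically efficient for the chosen design.

**Remark 2.2 (Other first steps).** The pairs serve only to estimate $D\Phi$. The conclusion holds for any design satisfying (I) and any nonparametric first step that achieves $\eta=N^{-20}$ with probability $1-\delta/2$.

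## 3. Polynomial systems

Theorem 2.1 is useful in high dimension only if (I) and (S$_k$) hold with a polynomial $N$. We prove this by comparing the flow on the design with its Taylor expansion at an equilibrium.

### 3.1. Reduction to an algebraic condition

Fix a degree $q\ge2$. The columns of $f$ are now distinct monomial fields $x^\alpha e_i$ with $1\le|\alpha|\le q$, where $|\alpha|$ is the total degree. They span a space $V$, which we identify with $\mathbb R^p$. For a polynomial or a polynomial field, $|\cdot|$ is the Euclidean norm of the coefficients. Let $\|\cdot\|$ be either the $\ell^2$ or the $\ell^\infty$ norm on $\mathbb C^d$. We assume the following, with $B\ge2$ and $\kappa\ge1$.

**(P1)** The set $\mathcal X$ contains $0$. For every $\theta\in\Theta$, solutions started in $\mathcal X$ stay in the unit ball of $\|\cdot\|$ up to time $\Delta$, and $f\theta$ is $L$-Lipschitz for $\|\cdot\|$ on the complex ball of radius 2.

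**(P2)** A finite set $\mathcal V\subset\mathcal X$ is given, with $v+e_j/B\in\mathcal X$ for all $v\in\mathcal V$ and all $j$. Every polynomial $Q$ of degree at most $2q-1$ satisfies $|Q|\le B\max_{\mathcal V}|Q(v)|$.

**(P3)** The numbers $d$, $\sigma$, $\Delta$, $1/\Delta$, $e^{L\Delta}$, $\#\mathcal V$ and $\sup_\Theta|\theta|$ are at most $B$, and $e^{L\Delta}\|v\|\le\kappa$ on $\mathcal V$.

For instance, let $\mathcal V=\{v_0+\rho\alpha:\alpha\in\mathbb N^d,\ |\alpha|\le2q-1\}$, placed anywhere in $\mathcal X$ at distance at least $\rho$ from its boundary. Newton's interpolation formula gives (P2) with $B$ polynomial in $d/\rho$.

In this section, exponents depend only on $q$ and $\kappa$. We write $a\lesssim b$ for $a\le B^Cb$ with such an exponent $C$. The base points are the dilutions

$$sv,\qquad v\in\mathcal V,\quad s\in\Big\{\frac12+\frac{l}{2J}:0\le l\le J\Big\},\tag{3.1}$$

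where $J=\lceil B^{C_0}\rceil$ and $C_0$ is a sufficiently large exponent.

Let $A=DF(0)$, with eigenvalues $\lambda_1,\dots,\lambda_d$, and put $\lambda_{\alpha,i}=\sum_j\alpha_j\lambda_j-\lambda_i$. We consider two conditions on $F$.

**(H1)** We have $A=P\operatorname{diag}(\lambda)P^{-1}$ with $|P|,|P^{-1}|\le B$, and $|\operatorname{Re}\lambda_i|\ge1/B$ for some $i$. For $1\le|\alpha|\le2q-1$, every $\lambda_{\alpha,i}$ is at distance at least $1/B$ from the nonzero integer multiples of $2\pi\mathrm i/\Delta$.

**(H2)** For every $G\in V$, we have $|[F,G]|\ge\operatorname{dist}(G,\mathbb RF)/B$.

Condition (H1) excludes narrow resonances only. It allows frequencies far above the Nyquist frequency $\pi/\Delta$.

**Proposition 3.1.** *Assume (P1)–(P3), (H1) and (H2). There is an exponent $C$ such that (A), (I) and (S$_1$) hold with $N=B^C$, for the paired design on the base points (3.1) with any step $0<h\le1/(2B)$.*

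*Proof.* Let $\mathrm jg$ be the Taylor polynomial of $g$ at the origin, of order $2q-1$.

*Step 1: regularity.* Let $\mathcal U_r$ be the complex neighborhood of $\mathcal X$ of radius $re^{-L\Delta}$ for $\|\cdot\|$. By Gronwall's lemma, solutions stay in the ball of radius $3/2$ up to time $\Delta$ when $x\in\mathcal U_{1/4}$ and $\theta$ is in a complex $B^{-C}$-neighborhood of $\Theta$. They are holomorphic in $(x,\theta)$. By Cauchy's estimates, their derivatives of any fixed order are $\lesssim1$ on $\mathcal U_{1/8}$, for $\theta$ in or near $\Theta$. This gives (A).

Since $D\Phi^t(0)^{-1}=e^{-tA}$ has norm $\lesssim1$, a finite Neumann series also gives $|\mathrm j((D\Phi^t)^{-1})|\lesssim1$ for $0\le t\le\Delta$.

*Step 2: symmetries at the origin.* Consider $T:G\mapsto\mathrm j[F,G]$ on the polynomial fields of degree at most $2q-1$ vanishing at $0$. Since $F(0)=0$, we have $\mathrm j(U_tG)=e^{tT}G$. For $G\in V$ the truncation loses nothing, so $TG=[F,G]$ and

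$$\mathrm j(U_\Delta G-G)=\varphi(T)[F,G],\qquad\varphi(z)=\int_0^\Delta e^{tz}dt.$$

By Step 1, $|\varphi(T)|\lesssim1$. This operator is block triangular with respect to the degree, with $2q-1$ diagonal blocks.

Pass to eigencoordinates of $A$; on polynomial fields, this change of basis has condition number $\lesssim1$. There $[Ax,x^\alpha e_i]=\lambda_{\alpha,i}x^\alpha e_i$, so the diagonal blocks are diagonal matrices with entries $\varphi(\lambda_{\alpha,i})$. As $\varphi(z)=(e^{\Delta z}-1)/z$, condition (H1) gives $|\varphi(\lambda_{\alpha,i})|\gtrsim1$. Back substitution over the $2q-1$ blocks yields $|\varphi(T)^{-1}|\lesssim1$. With (2.2) and (H2), we obtain

$$|\mathrm j(Kg)|\gtrsim\operatorname{dist}(g,\mathbb R\theta^*),\qquad g\in\mathbb R^p.\tag{3.2}$$

*Step 3: identifiability at the origin.* Let $\theta$ be in $\Theta$ or sufficiently close to $\theta^*$, and put $G=f\theta$. We claim that

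$$\xi:=|\mathrm j(\Phi_\theta-\Phi)|\gtrsim|\theta-\theta^*|.\tag{3.3}$$

We may suppose that $\xi$ is below any prescribed power of $1/B$. Since $G\circ\Phi_\theta=D\Phi_\theta\,G$,

$$K\theta=(G\circ\Phi-G\circ\Phi_\theta)-(D\Phi-D\Phi_\theta)G.$$

As $G(0)=0$, this gives $|\mathrm j(K\theta)|\lesssim\xi$. By (3.2), $|\theta-c\theta^*|\lesssim\xi$ for some real $c$.

Now $D\Phi_\theta(0)=e^{\Delta DG(0)}$, so $|e^{c\Delta A}-e^{\Delta A}|\lesssim\xi$. Apply this to an eigenvector with $|\operatorname{Re}\lambda_i|\ge1/B$, take moduli, and divide by $e^{\Delta\operatorname{Re}\lambda_i}\ge1/B$. We get

$$\big|e^{(c-1)\Delta\operatorname{Re}\lambda_i}-1\big|\lesssim\xi.$$

Hence $|c-1|\lesssim\xi$, and (3.3) follows.

*Step 4: from the origin to the design.* Let $\psi$ be either $Kg$, with $|g|=1$ and $g\perp\theta^*$, or $(\Phi_\theta-\Phi)/|\theta-\theta^*|$. By Step 1, $\psi$ is holomorphic and $\lesssim1$ on $\mathcal U_{1/8}$. By (3.2) and (3.3), $|\mathrm j\psi|\gtrsim1$.

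Condition (P2) then provides $v\in\mathcal V$ and a coordinate $i$ such that $\chi(s)=\psi_i(sv)$ has a Taylor coefficient at $0$, of order at most $2q-1$, with modulus $\gtrsim1$. The function $\chi$ is holomorphic and $\lesssim1$ on the complex $1/(8\kappa)$-neighborhood of $[0,1]$. The two-constants theorem [17] gives $a\in(0,1)$, depending only on $\kappa$, such that

$$\sup_{|s|\le1/(16\kappa)}|\chi(s)|\lesssim\Big(\sup_{[1/2,1]}|\chi|\Big)^a.$$

By Cauchy's estimate, $\sup_{[1/2,1]}|\chi|\gtrsim1$. Since $|\chi'|\lesssim1$ on that interval, a large enough $C_0$ ensures that $|\psi|\gtrsim1$ at some base point.

There are $\lesssim1$ base points, and they carry a fraction $1/(d+1)$ of the experiments whatever the value of $h$. The first choice of $\psi$ thus gives (S$_1$), and the second gives (I). □

### 3.2. Lotka-Volterra systems

Let $V$ consist of the fields of the systems

$$\dot x_i=x_i\Big(r_i+\sum_ja_{ij}x_j\Big),\qquad i=1,\dots,d,\tag{3.4}$$

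where any chosen set of the $a_{ij}$ may be fixed at zero. For the true coefficients, join two species $j\ne l$ by an edge when

$$\max_i|a_{ij}a_{jl}-a_{il}a_{lj}|\ge1/B.\tag{3.5}$$

Taking $i=j$ shows that $|a_{jl}(a_{jj}-a_{lj})|\ge1/B$ suffices. For the classical prey-predator model this reads $|a_{12}a_{21}|\ge1/B$.

**Proposition 3.2.** *Suppose that $d$ and $|\theta^*|$ and $\Delta$ are at most $B$, that $|r_i|\ge1/B$ for all $i$, and that the graph (3.5) is connected. Then (H1) and (H2) hold with a power of $B$ in place of $B$.*

*Proof.* The matrix $A=\operatorname{diag}(r)$ is real and diagonal, which gives (H1). Let $G$ have coefficients $(g_i,b_{ij})$, and put $\xi=|[F,G]|$. A direct computation gives

$$[F,G]_i=x_i\sum_jx_j\Big(b_{ij}r_j-a_{ij}g_j+\sum_l(b_{ij}a_{jl}-a_{ij}b_{jl})x_l\Big).$$

With $c_j=g_j/r_j$, the quadratic terms show that $|b_{ij}-a_{ij}c_j|\lesssim\xi$. Substituting in the cubic terms, we find for all $i$ and $j\ne l$

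$$|c_j-c_l|\,|a_{ij}a_{jl}-a_{il}a_{lj}|\lesssim\xi.$$

Summing along paths of the graph gives $|c_j-c_1|\lesssim\xi$ for all $j$. Thus $|G-c_1F|\lesssim\xi$. □

### 3.3. Perturbed polynomial systems

Now let $V$ contain all fields of degree at most $q$ vanishing at the origin. An arbitrary field $\theta_0$ may have many symmetries. We show that a small perturbation destroys them by a polynomial margin. Let

$$\theta^*=\theta_0+\tau Z,\qquad Z\sim\mathcal N(0,I_p),\quad|\theta_0|\le B,\quad1/B\le\tau\le1.\tag{3.6}$$

We use a result of Banks, Garza-Vargas, Kulkarni and Srivastava [3, Theorems 1.6 and 1.7], with their free parameters taken as powers of $B$. It applies to a real $d\times d$ matrix of norm at most $B$, with $16\le d\le B$, perturbed by independent $\mathcal N(0,\tau^2)$ entries. With probability at least $1-1/B$, the perturbed matrix can be written $P\operatorname{diag}(\lambda)P^{-1}$ with

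$$\min_{i\ne j}|\lambda_i-\lambda_j|\gtrsim1,\qquad|P|,\ |P^{-1}|\lesssim1.\tag{3.7}$$

**Proposition 3.3.** *Let $16\le d\le B$ and $1/B\le\Delta\le B$. Under (3.6), with probability at least $1-1/B$, (H1) and (H2) hold with a power of $B$ in place of $B$.*

*Proof.* It suffices to obtain a failure probability $O(1/B)$, since $B$ may be replaced by a power of itself. Below, "with high probability" has this meaning. We may assume (3.7) and $|F|\lesssim1$.

*Step 1: resonances.* Write $A=A'+aI$ with $A'$ traceless. The scalar $a$ is Gaussian with variance $\tau^2/d$ and is independent of $A'$. It shifts $\lambda_{\alpha,i}$ by $(|\alpha|-1)a$. A union bound gives, with high probability,

$$|\operatorname{Re}\lambda_{\alpha,i}|\gtrsim1\qquad\text{for all }i\text{ and all }|\alpha|\le2q-1,\ |\alpha|\ne1.\tag{3.8}$$

The case $\alpha=0$ bounds the real parts of the eigenvalues.

For $|\alpha|=1$, let $s$ be independent of $A$ and uniform on $[1,1+B^{-C}]$. For large $C$, Pinsker's inequality shows that the laws of $sA$ and $A$ are within $1/B$ in total variation. Given $A$, a nonzero multiple $\omega$ of $2\pi/\Delta$, and $\eta\le1/B$, the inequality $|s(\lambda_j-\lambda_i)-\mathrm i\omega|\le\eta$ confines $s$ to an interval of length at most $2B\eta$. Only $\lesssim1$ triples $(i,j,\omega)$ can occur. Taking for $\eta$ a large enough power of $1/B$ proves (H1).

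*Step 2: reduction to $d$ unknowns.* We use the homological equations of Poincaré's normal form [2]. Decompose fields into homogeneous parts, so that $F=F_1+\dots+F_q$. Let $\mathcal Z$ be the $d$-dimensional space of real linear fields commuting with $F_1$. For $M\in\mathcal Z$, define $G^M=G_1^M+\dots+G_q^M$ by $G_1^M=M$ and

$$[F_1,G_j^M]=-\sum_{l=2}^j[F_l,G^M_{j+1-l}],\qquad2\le j\le q.$$

By (3.7) and (3.8), the operator $[F_1,\cdot]$ has an inverse of norm $\lesssim1$ in these degrees. The part of degree $q+1$ of $[F,G^M]$ is

$$O_F(M)=\sum_{l=2}^q[F_l,G^M_{q+2-l}].$$

It is linear in $M$. Also $G^{F_1}=F$, so $O_F(F_1)=0$. Let $\Sigma$ be the set of $M\in\mathcal Z$ with $|M|=1$ and $M\perp F_1$. We claim that (H2) follows from

$$\inf_{M\in\Sigma}|O_F(M)|\gtrsim1.\tag{3.9}$$

Indeed, let $G\in V$ and $\xi=|[F,G]|$. The part of degree one and (3.7) give $M\in\mathcal Z$ with $|G_1-M|\lesssim\xi$, namely the diagonal part of $G_1$ in the eigenbasis. Induction on the degree gives $|G-G^M|\lesssim\xi$, and so $|O_F(M)|\lesssim\xi$. Write $M=cF_1+M'$ with $M'\perp F_1$. Then (3.9) gives $|M'|\lesssim\xi$, and hence $|G-cF|\lesssim\xi$.

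*Step 3: the derivative of $O_F(M)$ has large rank.* In eigencoordinates, $M=\operatorname{diag}(\mu)$. Let $R=[F_1,\cdot]^{-1}[M,\cdot]$, which multiplies $x^\alpha e_i$ by $\mu_{\alpha,i}/\lambda_{\alpha,i}$. Then $G_2^M=RF_2$, and $G_q^M-RF_q$ does not depend on $F_q$. For $q=2$ as well as for $q\ge3$, the derivative of $O_F(M)$ with respect to $F_q$ is therefore

$$\Lambda_M(H)=[F_2,RH]-[RF_2,H].$$

Let $\beta_{uj}$ be the coefficient of $x_u^2e_j$ in $F_2$, in eigencoordinates. Given $A$, its real or its imaginary part is Gaussian with variance $\gtrsim1$. So all $|\beta_{uj}|\gtrsim1$ with high probability. On this event we show that

$$\Lambda_M\text{ has at least }3d\text{ singular values}\gtrsim1,\text{ uniformly in }M\in\Sigma.\tag{3.10}$$

Complexification preserves singular values, and the passage to eigencoordinates changes them by factors $\lesssim1$. We may thus work in these coordinates. Put

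$$b_{jl}=\frac{q\mu_j-\mu_l}{q\lambda_j-\lambda_l},\qquad c_{uj}=\frac{2\mu_u-\mu_j}{2\lambda_u-\lambda_j}.$$

With $Y=b_{jl}F_2-RF_2$, whose $j$-th coordinate is $Y_j$, we have

$$\Lambda_M(x_j^qe_l)=q\,x_j^{q-1}Y_j\,e_l-x_j^q\,\partial_lY.$$

Fix $u$, and select the columns $x_j^qe_l$ and the rows $x_j^{q-1}x_u^2e_l$, for $j\ne u$ and all $l$. The second term contributes to none of these rows. The first contributes only to the row with the same $(j,l)$. The submatrix is thus diagonal, with entries $q\beta_{uj}(b_{jl}-c_{uj})$.

Call $(j,l)$ *exceptional for $u$* if $|b_{jl}-c_{uj}|>\eta$. It suffices to show that, for some $\eta\gtrsim1$, some $u$ has at least $3d$ exceptional pairs. Suppose that no $u$ does. We write $\approx$ for equality up to an error $\lesssim\eta$, with exponents independent of $\eta$.

Fix $u$, and call $j\ne u$ *good* if $(j,l)$ is exceptional for fewer than $d/4$ indices $l$. At most 11 indices $j\ne u$ fail to be good, so at least $d-12\ge d/4$ are good. We can therefore choose good indices $j$ and $j'$, possibly equal, such that $(j,j')$ is not exceptional. Every pair $(j,l)$ that is not exceptional satisfies

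$$\mu_l-c_{uj}\lambda_l\approx q(\mu_j-c_{uj}\lambda_j),\tag{3.11}$$

and likewise for $j'$.

More than $d/2$ indices $l$ satisfy (3.11) for both $j$ and $j'$. Subtracting the relations for two of them and using (3.7), we get $c_{uj}\approx c_{uj'}$. Put $c_u=c_{uj}$ and $\nu_l=\mu_l-c_u\lambda_l$. A common index $l$ gives $\nu_j\approx\nu_{j'}$, whereas the pair $(j,j')$ gives $\nu_{j'}\approx q\nu_j$. Since $q\ge2$, we conclude that $\nu_j\approx0$. By (3.11), $\nu_l\approx0$ for more than $3d/4$ indices $l$. The definition of $c_{uj}$ also gives $2\nu_u=\nu_j\approx0$.

For two values of $u$, the two sets of more than $3d/4$ indices have two indices in common. By (3.7) again, $c_u\approx c_1$. Hence $\mu_u\approx c_1\lambda_u$ for every $u$, that is, $|M-c_1F_1|\lesssim\eta$. But $|M-c_1F_1|\ge1$, since $M\in\Sigma$. This is a contradiction when $\eta$ is a large enough power of $1/B$, and (3.10) is proved.

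*Step 4: anticoncentration.* Let $\zeta$ be a large power of $1/B$, chosen last, and put $t=\zeta^{3/2}\le\tau/2$. Split the perturbation so that $F=F'+tH$, where $H$ is a standard Gaussian homogeneous field of degree $q$, independent of $F'$. The coefficients of $F'$ are independent Gaussians of variance at least $\tau^2/2$. So Step 3 applies to $F'$, with a lower bound $\gamma\gtrsim1$ in (3.10) that does not depend on $\zeta$. We condition on such an $F'$, with $|F'|\lesssim1$.

For fixed $M\in\Sigma$, project onto the $3d$ leading left singular vectors of $\Lambda_M$. This gives independent Gaussian coordinates, and hence

$$\mathbb P\big(|O_{F'}(M)+t\Lambda_M(H)|\le3\gamma\zeta t\big)\le(3\zeta)^{3d}.$$

With high probability $|H|\lesssim1$. The linear map $M\mapsto O_{F'}(M)+t\Lambda_M(H)$ then has norm $\lesssim1$. A net of $\Sigma$ with at most $(B^C\zeta^{-5/2})^d$ points approximates its values within $\gamma\zeta t$. Outside a further event of probability $(27B^C\zeta^{1/2})^d$, these values therefore have norm at least $2\gamma\zeta t$ on all of $\Sigma$.

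Finally, $O_F(M)$ is at most quadratic in $F_q$, so

$$|O_F(M)-O_{F'}(M)-t\Lambda_M(H)|\lesssim t^2=\zeta^{1/2}\,\zeta t.$$

Choose $\zeta$ so that the last probability is at most $1/B$ and this remainder is at most $\gamma\zeta t$. Then (3.9) holds. □

We now combine these propositions with Theorem 2.1.

**Theorem 3.1 (Polynomial-time maximum likelihood).** *Assume (P1)–(P3), and consider either of the following cases:*

**(i)** *the Lotka-Volterra model (3.4), with $|r_i|\ge1/B$ for all $i$ and a connected graph (3.5);*

**(ii)** *the model of all fields of degree at most $q$ vanishing at $0$, with $q\ge2$, $d\ge16$, and $\theta^*$ drawn from (3.6).*

*There are an exponent $C$, depending only on $q$ and $\kappa$, and a paired design, not depending on $\theta^*$, with the following property. For $n\ge B^C$ and $0<\varepsilon<1$, the procedure with $k=1$ uses at most $nB^C\log(2/\varepsilon)$ operations. Outside an event of probability at most $2/B$, and provided $\theta^*\in\Theta$, it returns the unique global MLE within distance $\varepsilon$, and $|\hat\theta_n-\theta^*|\le B^C/\sqrt n$.*

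*Proof.* Propositions 3.2 and 3.3 give (H1) and (H2) with a power of $B$. Proposition 3.1, applied with that power, gives (A), (I) and (S$_1$) with $N\lesssim1$. This $N$ does not depend on $h$, so we may take $h=N^{-22}$ and apply Theorem 2.1 with $\delta=1/B$. □

**Remark 3.1 (Dependence on $\Delta$).** One can always take $\kappa=e^{L\Delta}$. The set $\mathcal V$ may then lie far from the origin, and the exponent depends on $L\Delta$ but not on $d$. If $\mathcal V$ lies within $e^{-L\Delta}$ of the origin, then $\kappa=1$ and the exponent depends only on $q$. In that case the cost remains polynomial in $d$ for $L\Delta=O(\log d)$.

**Remark 3.2 (Examples).** Condition (P1) allows dense interactions with a constant $L$. In case (i), take the $\ell^\infty$ norm, $\mathcal X=[0,1]^d$, and the competitive systems with $|r_i|\le1$, $a_{ij}\le0$, $a_{ii}\le-1$ and $\sum_j|a_{ij}|\le3$. Then $L=13$.

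In case (ii), take the $\ell^2$ norm and its unit ball for $\mathcal X$. Let $f\theta_0$ be any field with bounded Lipschitz constant on the complex ball of radius 2 and with $\langle x,f(x)\theta_0\rangle\le-1$ on the unit sphere. Then $\Theta$ can be a ball of small constant radius around $\theta_0$, and $\tau$ a small multiple of $p^{-1/2}$.

## 4. Lower bounds

The results of this section concern randomized algorithms in the usual bit model. In both constructions the flow is explicit, so the difficulty does not come from solving the ODE.

### 4.1. The number of symmetries

The randomized Exponential Time Hypothesis (ETH) states that, for some $c_0>0$, no randomized algorithm decides 3-SAT with $\nu$ variables in time $O(2^{c_0\nu})$. By [6], it implies the same statement, with another constant, for formulas with at most one satisfying assignment.

**Proposition 4.1.** *Under randomized ETH there is $c>0$ such that, for every large fixed $k$, no algorithm running in time $O(N^{ck})$ estimates $\theta^*$ within $1/4$, with probability $2/3$, in all models satisfying (A), (I) and (S$_k$). This holds even for linear ODE's, and even if the algorithm chooses the initial conditions adaptively.*

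*Proof.* Take a formula with a unique satisfying assignment. After padding with forced variables, split its $\nu$ variables into $k-1$ equal blocks. An assignment of one block is an integer in $[0,M-1]$, where $M=2^{\nu/(k-1)}$. Let

$$\theta=(\theta_0,\dots,\theta_{k-1})\in\Theta=[1/2,3/2]\times[0,M-1]^{k-1},\qquad\Delta=1.$$

For each $j$, introduce a complex state with $\dot w_j=2\pi\mathrm i\theta_jw_j$. For each clause, choose three distinct blocks $j,l,r$ covering its variables. For each assignment $(a,b,b')$ of these blocks that violates the clause, introduce two complex states with

$$\dot u=2\pi\mathrm i\,\omega(\theta)u,\qquad\dot v=\theta_0u,\qquad\omega(\theta)=\theta_j+M\theta_l+M^2\theta_r-(a+Mb+M^2b')\theta_0.$$

At an integer point of $\Theta$, all the $w_j$ and $u$ return to their initial values at time one. The state $v$ increases by $u(0)$ if $(\theta_j,\theta_l,\theta_r)=(a,b,b')$, and returns to its initial value otherwise. So the point $\theta^*$ coding the satisfying assignment has $\Phi_{\theta^*}=I$, and every other integer point has $|\Phi_\theta-I|\ge1$.

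Let $\mathcal X$ be the ball of radius 2. Condition (A) holds with $N=(\nu M)^{O(1)}$, and (S$_k$) holds because $p=k$. If $\theta$ is at distance $\rho$ from the nearest integer point of $\Theta$, the states $w_j$ give $|\Phi_\theta-I|\ge4\rho/\sqrt k$. If that point is not $\theta^*$, then also $|\Phi_\theta-I|\ge1-N\rho$. After replacing $N$ by a power, this gives (I) with the canonical basis as base points.

Since $\Phi=I$, every experiment can be simulated without knowing $\theta^*$. Rounding the output of the algorithm and checking it against the formula decides satisfiability in time $\mathrm{poly}(\nu)\,2^{O(c+1/k)\nu}$. This contradicts the hypothesis for small $c$ and large $k$. □

### 4.2. The design

In the continuous learning with errors problem (CLWE) in dimension $\nu$, one receives pairs

$$\big(u,\ \langle b,u\rangle+\xi\bmod2\pi\big),\qquad u\sim\mathcal N(0,I_\nu),\quad\xi\sim\mathcal N(0,\beta^2),$$

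where the hidden vector $b$ is uniform on the sphere of radius $\sqrt{8\pi\nu}$. The CLWE hypothesis states that, for any inverse polynomial $\beta$, no polynomial-time algorithm distinguishes such pairs from pairs with an independent uniform angle. Bruna, Regev, Song and Tang [4] derive it from the quantum hardness of approximating worst-case lattice problems within polynomial factors. We use it as it was used for periodic regression in [18].

**Proposition 4.2.** *There is a family of models with i.i.d. initial conditions for which (A), (I) and (S$_1$) hold with probability tending to one, with $N$ polynomial in $d$, for every sufficiently large polynomial sample size. Under the CLWE hypothesis, no polynomial-time algorithm estimates $\theta^*$ within $1/10$, with probability $2/3$, in this family.*

*Proof.* On $\mathbb R^\nu\times\mathbb C$, consider

$$\dot u=-\theta_0u,\qquad\dot z=\mathrm i\langle\theta',u\rangle z,$$

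with $\Delta=\sigma=1$, $\theta_0\in[1/2,2]$ and $|\theta'|\le10\sqrt\nu$. Experiments start from $z=1$ and $u\sim\mathcal N(0,I_\nu)$. With $c(s)=(1-e^{-s})/s$, the flow is

$$\Phi_\theta(u,z)=\big(e^{-\theta_0}u,\ ze^{\mathrm ic(\theta_0)\langle\theta',u\rangle}\big).$$

Take $\theta^*=(1,b/c(1))$, and use the first $\nu^2$ design points as base points. With probability tending to one, all $|u_i|\le\nu$, which gives (A). The empirical second moment matrices of the design and of the base points are also at least $I/2$.

For $g=(g_0,g')$, a direct computation gives

$$|K(u,1)g|=|\langle g_0b-c(1)g',u\rangle|.$$

As $|g_0b-c(1)g'|=c(1)|g-g_0\theta^*|$, condition (S$_1$) follows.

For (I), the $u$-component controls $|\theta_0-1|$. The $z$-component contributes the empirical mean of $|e^{\mathrm i\langle v,u_i\rangle}-1|^2$, where $v=c(\theta_0)\theta'-b$. This mean is at least $|v|^2/4$ when $|v|\le1/\nu$. For larger $v$, its expectation $2(1-e^{-|v|^2/2})$ is at least $1/(2\nu^2)$. Hoeffding's inequality and a net give half of this bound, uniformly over $\Theta$, once $n$ exceeds a fixed power of $\nu$. This proves (I).

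Suppose that an estimator succeeds with polynomially many samples $n$, and take $\beta=1/(n\nu)$. Turn each CLWE pair $(u,\phi)$ into $(e^{-1}u,e^{\mathrm i\phi})$ plus standard Gaussian noise. The resulting sample is within $O(\beta\sqrt n)=o(1)$ of (2.1) in total variation. The estimator thus yields $\hat b$ with $|\hat b-b|\le1/10$, with probability $2/3-o(1)$. On fresh pairs, $\cos(\phi-\langle\hat b,u\rangle)$ then has mean at least $0.9$, whereas its mean is zero for uniform angles. This distinguishes the two cases. □

## 5. Conclusion

The computational advantage of two-step estimation does not depend on fine sampling in time. Resolution in the initial condition can replace it, because a vector field satisfies a linear equation whose coefficients are given by its flow. What remains of the global search is a search over the symmetries of the flow. Under randomized ETH, the linear dependence of the exponent on their number is optimal.

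We have assumed autonomous systems, linear parameters, known initial states and full observation. The bounds of Section 3 also use an equilibrium at the origin, and we do not know whether they hold without one. Our exponents are large and have not been optimized, and the procedure has not been tested numerically.
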